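# Dissecting Causal Mechanism Shifts of Vector-Valued Nodes via Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal mechanism can change across environments through its function or through its noise. Seo et al. (2026) separate the two cases for a scalar node by testing whether a residual is independent of the parents. For a node with two or more coordinates the noise is not identifiable, and this criterion fails for every choice of base flow. We prove that an independence criterion still decides the shift type in every dimension $m\ge2$, once the residual is replaced by the conditional likelihood ratio of the two environments. Suppose that the log ratio grows at infinity and has generic critical points. For real-analytic densities, one smooth invertible mechanism generates both environments if and only if this single scalar is independent of the parents. For smooth densities, a statistic with three coordinates does the same. Without any regularity, and for any number of environments, the total variation distance to the class of noise shifts equals a Wasserstein measure of the same dependence, up to a factor of six. Consequently, no other departure from a noise shift is detectable by a uniformly valid test.

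## 1. Introduction

When a system is observed in several environments, the conditional law of a node given its parents may differ between them. Seo et al. (2026) call *dissection* the task of attributing such a change to the structural function or to the exogenous noise. Their method, FANS, fits a normalizing flow in the base environment and uses it to compute residuals in the new one. Their main result (Theorem 3.2 there) states that these residuals are independent of the parents exactly when the shift is a noise shift.

That theorem concerns scalar nodes with mutually independent noises. Many nodes are vectors, such as images, positions, or groups of variables linked by feedback or hidden common causes. To apply FANS to images, its authors have to assume that the pixels are conditionally independent given the attributes.

The restriction cannot simply be ignored. Let $Z$ be the heading of a vehicle and $X\in\mathbb R^2$ its displacement, with
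$$X=h(Z)+O(Z)\varepsilon .$$
Here $O(Z)$ is the rotation by the angle $Z$, and $\varepsilon$ contains the along-track and cross-track errors. Suppose that the law of $\varepsilon$ changes from $\mathcal N(0,I)$ to $\mathcal N(0,\mathrm{diag}(3,2))$ and that nothing else changes. The flow $X-h(Z)$ fits the base environment perfectly. In the new environment its covariance depends on $Z$, so the residual criterion reports a function shift. The log ratio of the two conditional densities, however, equals $\varepsilon_1^2/3+\varepsilon_2^2/4-\frac12\log6$, which is independent of $Z$.

Every noise shift makes this ratio independent of the parents, because the Jacobians cancel. The difficulty lies in the converse, where an $m$-dimensional mechanism must be built from the independence of one scalar. We make three contributions.

First, we prove a necessary and sufficient independence criterion in every dimension $m\ge2$ (Theorem 3.2). It requires no additive, triangular or monotone structure, and no independence among the noise coordinates.

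Second, we give a quantitative criterion for arbitrary conditional densities and any number of environments (Theorem 3.3). It measures the part of a shift that no change of noise can explain, with constants that do not depend on the dimension.

Third, we derive a finite-sample test, and we show by examples that the conditions of dimension, analyticity and distinct critical values cannot be dropped.

### 1.1. Related Work

**Dissecting Causal Mechanism Shifts.** Huang et al. (2024) study changes in linear mechanisms, and Chen et al. (2023) study changes in nonlinear additive noise models. The closest work is Seo et al. (2026), which covers non-additive scalar mechanisms. Montagna & Locatello (2026) use invariance across environments to identify the graph of an invertible model. We ask whether an invariant mechanism exists.

**Multivariate Noise.** Rotations of Gaussian noise make multivariate mechanisms non-identifiable (Hyvärinen & Pajunen, 1999; Nasr-Esfahany & Kıcıman, 2023). Proposition 3.1 applies this idea to dissection. Cancelling Jacobians through density ratios is also standard (Hyvärinen & Morioka, 2016), and Botvinick-Greenhouse & Yang (2026) use it to prove uniqueness of transport maps.

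**Transporting Several Distributions by One Map.** Two tuples of distributions can be sent to each other by Markov kernels exactly when their likelihood ratios have the same law (Blackwell, 1953). Under a non-atomicity condition, measurable maps suffice (Torgersen, 1991; Shen et al., 2019; Wang & Zhang, 2023). These maps need not be continuous, whereas dissection requires diffeomorphisms.

Moser (1965) constructs a diffeomorphism for a single density. Colin de Verdière & Vey (1979) give the local theory for a volume form together with a Morse function. Izosimov et al. (2016, Theorem 3.11) classify such pairs on closed surfaces by measured Reeb graphs, and our contour statistic is modeled on their invariant. We treat every dimension, obtain smooth dependence on the parents, and show that for analytic families the graph can be discarded. The last step has a one-dimensional precursor in Waksman (1987), who recovers an analytic function from the distribution of its values.

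## 2. Preliminaries

We fix a node $X\in\mathbb R^m$ with known parents $Z$, which take values in an open convex set $\mathcal Z\subset\mathbb R^d$. In environment $k\in\{1,\dots,K\}$, the parents have law $\lambda_k$ and the node has conditional density $p_k(x\mid z)$. We take $K=2$ except in Section 3.3. Smooth means $C^\infty$.

**Definition 2.1** (Mechanism). A mechanism is a smooth map $f:\mathcal Z\times\mathbb R^m\to\mathbb R^m$ such that every $f_z=f(z,\cdot)$ is a diffeomorphism of $\mathbb R^m$. It generates the node as $X=f(Z,\varepsilon)$ with $\varepsilon\perp Z$.

The coordinates of $\varepsilon$ may share hidden causes, and $f$ may be the solution map of simultaneous equations.

**Definition 2.2** (Shift Types). The tuple $p=(p_1,\dots,p_K)$ is a *noise shift* if there are one mechanism $f$ and densities $\nu_1,\dots,\nu_K$ with
$$(f_z)_\#\nu_k=p_k(\cdot\mid z)\qquad\text{for all }z\text{ and }k. \tag{1}$$
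Otherwise it is a *function shift*.

We follow Seo et al. (2026) in counting a change as a noise shift whenever the noise alone can explain it. A function shift may be accompanied by a change of noise. The absence of any change is a trivial noise shift.

**Definition 2.3** (Log Ratio). For positive densities, let
$$\ell_z(x)=\ell(z,x)=\log\frac{p_2(x\mid z)}{p_1(x\mid z)},\qquad L=\ell(Z,X).$$

A smooth function is *simple Morse* if its critical points are nondegenerate and have distinct values. This is a generic property of smooth functions (Golubitsky & Guillemin, 1973).

**Assumption 2.4** (Overlap). The laws $\lambda_1,\lambda_2$ have the same null sets and have full support in $\mathcal Z$.

**Assumption 2.5** (Regularity).

- (a) The densities $p_1,p_2$ are positive and smooth on $\mathcal Z\times\mathbb R^m$.
- (b) $\ell(z,x)\to\infty$ as $|x|\to\infty$, locally uniformly in $z$.
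- (c) Every $\ell_z$ is simple Morse.

Condition (b) says that one environment, which we number second, has heavier tails in all directions.

A *contour* of $\ell_z$ is a connected component of a level set. It is *singular* if it contains a critical point, and *regular* otherwise. The singular contours form a closed null set. We call the components of its complement *bands*. On a band $e$, the values of $\ell_z$ fill an open interval $(a_e,b_e)$, possibly with $b_e=\infty$.

**Definition 2.6** (Contour Statistic). Let $R(z,x)=(\ell_z(x),a_e,b_e)$ if $x$ lies in the band $e$ of $\ell_z$, and let $R(z,x)=(\ell_z(x),\ell_z(x),\ell_z(x))$ otherwise. We write $R=R(Z,X)$.

For a statistic $S$, the notation $S\perp Z$ means that the law of $S(z,X)$ under $p_k(\cdot\mid z)$ is the same for $\lambda_k$-almost all $z$. For $L$ and $R$ this property does not depend on $k$, by Assumption 2.4 and the identity $p_2=e^\ell p_1$.

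## 3. Method

Section 3.1 shows why residuals must be replaced. Section 3.2 gives the exact criterion, and Section 3.3 gives its quantitative form. Section 3.4 turns the criterion into a test. All proofs are in Appendix B.

### 3.1. Failure of the Residual Criterion

The error in the vehicle example cannot be avoided by choosing a better base flow.

**Proposition 3.1.** *Let $m\ge2$ and let Assumption 2.4 hold. Let $T$ be any smooth family of diffeomorphisms with $(T_z)_\#p_1(\cdot\mid z)=\mathcal N(0,I)$. Then there is a noise shift $(p_1,p_2)$, satisfying Assumption 2.5, for which $T(Z,X)\not\perp Z$ in environment 2.*

### 3.2. Dissection of Shift

Under (1), the change of variables formula gives
$$\ell_z(f_z(\varepsilon))=\log\frac{\nu_2(\varepsilon)}{\nu_1(\varepsilon)}. \tag{2}$$
Thus $L$ is an observable function of the noise, even though the noise itself cannot be recovered. Our main result shows that this is enough.

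**Theorem 3.2** (Independence Criterion for Vector-Valued Nodes). *Let $m\ge2$ and let Assumptions 2.4 and 2.5 hold.*

*(i) The shift is a noise shift if and only if $R\perp Z$.*

*(ii) Suppose also that $p_1(\cdot\mid z)$ and $p_2(\cdot\mid z)$ are real-analytic for each $z$. Then*
$$L\perp Z\iff\text{the shift is a noise shift}.$$

Under a noise shift, (2) shows that conditions (b) and (c) restrict only the ratio $\nu_2/\nu_1$ and leave the mechanism free. It also shows that a pair for which $\ell_z$ is simple Morse at some but not all $z$ is a function shift. Given the other assumptions, the shift type is therefore decided as soon as (c) holds at a single parent value.

*Proof sketch.* The law of $L$ determines the critical values of $\ell_z$, so these do not move with $z$. This lets us choose coordinates in which $\ell_z$ is one fixed function. It remains to match the base densities by moving mass along contours. That requires each contour to carry the same mass for all $z$, which is what $R\perp Z$ says.

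The condition $L\perp Z$ controls only the sum over the contours at each level. In the analytic case we separate the summands by analytic continuation along the tree of contours. Finally, we carry out the transport smoothly across the singular contours.

### 3.3. Size of a Simultaneous Shift

When function and noise change together, it is natural to ask how much of the change must be attributed to the function. In this subsection $K\ge2$ is arbitrary, the densities are only measurable, and Assumptions 2.4 and 2.5 are not imposed. With $\lambda=K^{-1}\sum_k\lambda_k$, define
$$\mathsf d(p,p')=\frac1K\sum_{k}\int \mathrm{TV}\big(p_k(\cdot\mid z),p'_k(\cdot\mid z)\big)\,d\lambda(z),\qquad \Gamma(p)=\inf_{p'\text{ a noise shift}}\mathsf d(p,p').$$

The infimum runs over all mechanisms, but it can be bounded on both sides without fitting any. Let $\bar p=K^{-1}\sum_kp_k$, and let $\pi=p/(K\bar p)$ be the vector of normalized likelihood ratios. Let $\mu_z$ be the law of $\pi(z,X)$ under $\bar p(\cdot\mid z)$, and put
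$$\bar\mu=\int\mu_z\,d\lambda(z),\qquad \mathcal W(p)=\int W(\mu_z,\bar\mu)\,d\lambda(z).$$
Here $W$ is the Wasserstein distance on the simplex with cost $\frac12|u-u'|_1$. This type of dependence measure is studied by Wiesel (2022). For two positive densities with overlap, $\mathcal W(p)=0$ is equivalent to $L\perp Z$.

**Theorem 3.3** (Quantitative Criterion). *For all $m\ge2$, all $K\ge2$ and all conditional densities $p$,*
$$\tfrac16\,\mathcal W(p)\le\Gamma(p)\le\mathcal W(p).$$
*The value of $\Gamma(p)$ is unchanged if the noise densities are required to be smooth and positive.*

**Corollary 3.4** (No Other Testable Implication). *Let $m\ge2$, fix the parent laws, and draw $n$ independent observations from each environment. If a test rejects with probability at most $\alpha$ under every noise shift, then it rejects under $p$ with probability at most $\alpha+nK^2\mathcal W(p)$.*

### 3.4. Finite-Sample Guarantee for the Dissection Test

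We return to two positive densities under Assumption 2.4. By Bayes' rule, $\ell$ is the log odds of environment 2 given $(Z,X)$ minus its log odds given $Z$. Two classifiers therefore provide an estimate $\hat\ell$.

Let $\sigma$ be the logistic function. Let $\varphi$ and $\psi$ be the feature maps of the kernel $e^{-|a-b|^2/2}$ on $\mathbb R$ and $\mathbb R^d$. In environment 1, consider
$$H=\big\|\mathbb E[\varphi(\sigma(L))\otimes\psi(Z)]-\mathbb E\varphi(\sigma(L))\otimes\mathbb E\psi(Z)\big\|,$$
the square root of the Hilbert–Schmidt independence criterion (Gretton et al., 2005). Gaussian kernel embeddings are injective (Sriperumbudur et al., 2010), so $H=0$ exactly when $L\perp Z$.

**Algorithm 1** (Likelihood Ratio Dissection).

1. Fit $\hat\ell$ on training data from both environments.
2. On $n$ held-out observations from environment 1, compute $\hat H$ by replacing $\ell$ with $\hat\ell$ and expectations with averages.
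3. Report a function shift if $\hat H>\tau$.

**Proposition 3.5.** *Condition on $\hat\ell$, and suppose that $\mathbb E|\sigma(\hat\ell(Z,X))-\sigma(L)|\le\delta$. With probability at least $1-\alpha$,*
$$|\hat H-H|\le\tau:=2\delta+\frac{3\big(1+\sqrt{2\log(3/\alpha)}\big)}{\sqrt n}.$$

With this threshold, the test errs with probability at most $\alpha$ under every noise shift and under every shift with $H>2\tau$. In the setting of Theorem 3.2(ii), every function shift has $H>0$. The dimension enters the threshold only through $\delta$.

## 4. Examples

The following examples show which conditions are needed. Let $Z$ be uniform on $(-1,1)$ in both environments, and take
$$p_k(x\mid z)=\nu_k(x)\,(1+z\,b(x)),\qquad |b|\le1,\qquad \mathbb E_{\nu_1}[\,b\mid\nu_2/\nu_1\,]=0 .$$
Both $p_k$ are densities, $\ell_z=\log(\nu_2/\nu_1)$ does not depend on $z$, and $L\perp Z$.

### 4.1. Scalar nodes

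Let $m=1$, $\nu_k=\mathcal N(0,k)$ and $b=\tanh$. All other conditions of Theorem 3.2(ii) hold. For independent $X^{(k)}\sim p_k(\cdot\mid z)$, symmetry gives $\mathbb E\,\mathrm{sgn}(X^{(2)}-X^{(1)})=cz$, where
$$c=\mathbb E\big[\tanh(\sqrt2N)(2F(\sqrt2N)-1)-\tanh(N)(2F(N/\sqrt2)-1)\big]>0 .$$
Here $N$ is standard normal with distribution function $F$.

Scalar diffeomorphisms are monotone, so under a noise shift the absolute value of the expected sign is constant in $z$. The expected sign is also Lipschitz in total variation. Hence $\Gamma>0$, although $\mathcal W=0$. The residual criterion is thus needed for $m=1$, and the likelihood ratio takes over for $m\ge2$.

### 4.2. Tied critical values

Let $m\ge2$, $\nu_2=\mathcal N(0,I)$, $\nu_1\propto e^{-V}\nu_2$ and $b=\tanh x_1$, with
$$V(x)=(x_1^2-1)^2+x_2^2+\dots+x_m^2 .$$
The conditions of Theorem 3.2(ii) hold, except that the two minima have the same value. The two components of $\{V<1/2\}$ have $p_1$-masses $\beta\pm\gamma z$ with $\gamma>0$. By (2), a noise shift would keep this unordered pair constant. The shift is therefore a function shift.

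### 4.3. Smooth densities

Replace $V$ by $V+x_1/10$, which is simple Morse. Two bands $e_\pm$ join its minima to its saddle. Let $\rho_\pm$ be the density of $\ell$ under the measure $\nu_1\mathbf 1_{e_\pm}$. Take a small nonzero bump function $\theta\ge0$ supported in the common range of the two bands, and let
$$b=\pm\theta(\ell)/\rho_\pm(\ell)\ \text{ on }e_\pm,\qquad b=0\ \text{ elsewhere}.$$
Assumption 2.5 holds, and the mass of $e_+$ varies with $z$. So $L\perp Z$ but $R\not\perp Z$, and analyticity cannot be removed from part (ii).

In the last two examples $\Gamma=0$ by Theorem 3.3. They are limits of noise shifts without being noise shifts.

## 5. Conclusion

Function shifts and noise shifts can be separated without identifying the noise. For vector-valued nodes, the conditional likelihood ratio takes the place of the residual. Its independence from the parents characterizes noise shifts exactly for regular analytic models, and characterizes their closure for all models.

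**Limitations and future work.** The parents must be known and independent of the noise. The exact theorem covers two environments and needs the tail condition (b). Gaussian mean shifts violate that condition and are covered only by the quantitative theorem. The mechanism we construct need not respect a prescribed graph among the coordinates of the node. Finally, the test requires a bound on the classifier error, and we have not evaluated it empirically.

## References

Blackwell, D. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24, 1953.

Botvinick-Greenhouse, J. and Yang, Y. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.

Brenier, Y. and Gangbo, W. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. Partial Differential Equations*, 16, 2003.

Chen, T., Bello, K., Aragam, B., and Ravikumar, P. iSCAN: Identifying causal mechanism shifts among nonlinear additive noise models. *NeurIPS*, 2023.

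Colin de Verdière, Y. and Vey, J. Le lemme de Morse isochore. *Topology*, 18, 1979.

Golubitsky, M. and Guillemin, V. *Stable Mappings and Their Singularities*. Springer, 1973.

Gretton, A., Bousquet, O., Smola, A., and Schölkopf, B. Measuring statistical dependence with Hilbert–Schmidt norms. *ALT*, 2005.

Guillemin, V. and Schaeffer, D. On a certain class of Fuchsian partial differential equations. *Duke Math. J.*, 44, 1977.

Hörmander, L. *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd edition, 1990.

Huang, S., Peters, J., and Pfister, N. Causal change point detection and localization. arXiv preprint, 2024.

Hyvärinen, A. and Morioka, H. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*, 2016.

Hyvärinen, A. and Pajunen, P. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12, 1999.

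Izosimov, A., Khesin, B., and Mousavi, M. Coadjoint orbits of symplectic diffeomorphisms of surfaces and ideal hydrodynamics. *Ann. Inst. Fourier*, 66, 2016.

Lee, J. M. *Introduction to Smooth Manifolds*. Springer, 2nd edition, 2013.

Lima, E. L. The Jordan–Brouwer separation theorem for smooth hypersurfaces. *Amer. Math. Monthly*, 95, 1988.

Montagna, F. and Locatello, F. Causal learning with the invariance principle. arXiv:2605.13589, 2026.

Moser, J. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 120, 1965.

Nasr-Esfahany, A. and Kıcıman, E. Counterfactual (non-)identifiability of learned structural causal models. arXiv:2301.09031, 2023.

Reeb, G. Sur les points singuliers d'une forme de Pfaff complètement intégrable ou d'une fonction numérique. *C. R. Acad. Sci. Paris*, 222, 1946.

Seo, G., Shim, J., Kim, M., Byun, H., Jung, Y., and Song, K. Dissecting causal mechanism shifts via FANS: Function and noise separation. *ICML*, 2026.

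Shen, J., Shen, Y., Wang, B., and Wang, R. Distributional compatibility for change of measures. *Finance Stoch.*, 23, 2019.

Sriperumbudur, B., Gretton, A., Fukumizu, K., Schölkopf, B., and Lanckriet, G. Hilbert space embeddings and metrics on probability measures. *JMLR*, 11, 2010.

Torgersen, E. *Comparison of Statistical Experiments*. Cambridge University Press, 1991.

Waksman, P. Determining an analytic function from its distribution of values. *Pacific J. Math.*, 126, 1987.

Wang, R. and Zhang, Z. Simultaneous optimal transport. arXiv:2201.03483, 2023.

Wiesel, J. Measuring association with Wasserstein distances. *Bernoulli*, 28, 2022.

## A. Notation and Preliminaries

### A.1. Notation

The operators $\nabla$ and $\operatorname{div}$ act on $x$, and $dS$ is surface measure. For a matrix $A$ we write $D_Ah=Ax\cdot\nabla h$, which equals $\operatorname{div}(h\,Ax)$ when $\operatorname{tr}A=0$. A function is *flat* at a point if all its derivatives vanish there. By the Morse lemma, a nondegenerate critical point of value $c$ has a chart in which the function is $c+q$, where $q=\sum_i\pm x_i^2$. We write $\Box=\sum_i\pm\partial_i^2$ with the same signs.

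### A.2. Preliminaries

We use the following classical facts.

**(F1) Stationary phase** (Hörmander, 1990, Section 7.7). Let $u\in C_c^\infty(\mathbb R^m)$ and $\tau\to\infty$. If a smooth real function $\phi$ has no critical point on the support of $u$, then $\int e^{i\tau\phi}u=O(\tau^{-N})$ for every $N$. Moreover, for a constant $c_q\neq0$,
$$\int e^{i\tau q}u\,dx\sim c_q\,\tau^{-m/2}\sum_{j\ge0}\frac1{j!}\Big(\frac i{4\tau}\Big)^j\,\Box^ju(0).$$

**(F2) Borel's lemma** (Hörmander, 1990, Section 1.2). Every formal power series in $x$ with coefficients smooth in $z$ is the Taylor series at $x=0$ of a smooth function of $(z,x)$.

**(F3) Compactly supported primitives.** Let $U$ be a connected oriented manifold of positive dimension. Consider a smooth family of top-degree forms on $U$ with integral zero and with supports in one compact set. Then there is a smooth family of primitives with supports in one compact set.

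For a single form this is Theorem 17.30 of Lee (2013). For a family, split the forms among finitely many coordinate boxes by a partition of unity. From each piece subtract its integral times a fixed bump form of integral one in that box. Differences of these bump forms have fixed primitives, so it remains to treat a function $u$ of integral zero in a box. Take one-dimensional bumps $\beta_j$ of integral one, and put $u_0=u$ and
$$u_j=\beta_1(x_1)\cdots\beta_j(x_j)\int u\,dx_1\cdots dx_j .$$
Then $u=\sum_j\partial_jw_j$ with $w_j=\int_{-\infty}^{x_j}(u_{j-1}-u_j)\,dx_j$. These functions have compact support and are smooth in the parameters.

**(F4) The Reeb graph** (Reeb, 1946). Let $\ell$ be simple Morse on $\mathbb R^m$ and tend to $\infty$. Each band $e$ is diffeomorphic to the product of a regular contour with $(a_e,b_e)$, and $\ell$ is the projection. Each finite endpoint is a critical value, and $e$ accumulates on the singular contour at that level. The bands are thus the edges of a graph whose vertices are the singular contours. A compact set meets finitely many edges and vertices.

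**(F5) Jordan–Brouwer separation** (Lima, 1988). For $m\ge2$, the complement of a compact connected smooth hypersurface in $\mathbb R^m$ has two components. Exactly one is bounded, and the hypersurface is the boundary of both.

For $m\ge2$, (F5) has three consequences for the graph. Every edge separates it, so it has no cycles. At most one edge is unbounded, since the part of such an edge above one of its contours is the entire unbounded component of the complement of that contour. Since the critical values are distinct, it follows that *the pair $(a_e,b_e)$ determines the band $e$*.

## B. Proofs

### B.1. Proof of Proposition 3.1

Let $O(z)$ rotate the first two coordinates by the angle $z_1$. Put
$$f_z(\varepsilon)=T_z^{-1}(O(z)\varepsilon),\qquad \nu_1=\mathcal N(0,I),\qquad \nu_2=\mathcal N(0,D),\qquad D=\mathrm{diag}(3,2,\dots,2).$$
Then $(f_z)_\#\nu_1=p_1(\cdot\mid z)$, and we define $p_2$ by (1). The function $\log(\nu_2/\nu_1)$ is a positive definite quadratic form plus a constant, so Assumption 2.5 follows from (2). In environment 2, the conditional covariance of $T(z,X)$ is $O(z)DO(z)^\top$. This is continuous and nonconstant in $z$, and $\lambda_2$ has full support. ∎

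### B.2. Moving Mass along Contours

In this subsection $m\ge2$, and $\ell$ is a fixed simple Morse function on $\mathbb R^m$ that tends to $\infty$. Other functions may depend on $z\in\mathcal Z$, and smoothness is joint in $(z,x)$.

A vector field $w$ is *tangent* if $w\cdot\nabla\ell=0$. A function $g$ is *balanced* if $\int_\Sigma g\,|\nabla\ell|^{-1}dS=0$ for every regular contour $\Sigma$ and every $z$.

**Lemma B.1.** *Every smooth balanced function is the divergence of a smooth tangent field.*

Step 1 below is a version with parameters of the local theory of Colin de Verdière & Vey (1979). It uses the classical splitting into a formal part and a flat part (see also Guillemin & Schaeffer, 1977).

*Proof.* We begin with three reductions.

First, the divergence of a tangent field is balanced. Indeed, for a band $e$ and $\theta\in C_c^\infty(a_e,b_e)$, integration by parts gives $\int_e\theta(\ell)\operatorname{div}w=0$, and the coarea formula applies. We may therefore subtract such divergences from $g$.

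Second, $\operatorname{div}(\theta(\ell)w)=\theta(\ell)\operatorname{div}w$ for tangent $w$. By a partition of unity in the values of $\ell$, it suffices to solve the equation on some slab $\{|\ell-c|<\kappa\}$ around each level $c$. We take $c=0$. All neighborhoods below will be independent of $z$.

Third, in terms of the form $\iota_wdx$, the equations read $d(\iota_wdx)=g\,dx$ and $d\ell\wedge\iota_wdx=0$. They are therefore independent of coordinates. In a chart, $g$ denotes the coefficient of the form $g\,dx$.

**Step 1: the critical point.** Suppose that the level $0$ contains a critical point $x_*$. We work in a chart where $x_*=0$ and $\ell=q$, and we solve the equation near $0$.

Assume first that $q$ is definite. Small spheres are regular contours, so $g$ has mean zero on them. For $O\in SO(m)$ choose a skew matrix $A_O$ with $e^{A_O}=O$, bounded and measurable in $O$. With $dO$ the Haar probability measure, set
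$$w(x)=-\int\!\!\int_0^1 g(e^{sA_O}x)\,A_Ox\,ds\,dO .$$
This field is smooth and tangent. Since $\operatorname{div}(g(e^{sA}x)Ax)=\frac d{ds}g(e^{sA}x)$ for skew $A$, we obtain $\operatorname{div}w=g(x)-\int g(Ox)\,dO=g(x)$.

Now assume that $q$ is indefinite. Choose $\theta\in C_c^\infty(\mathbb R)$ equal to one near $0$, with no other critical value in its support. Since $g$ is balanced, $\int e^{i\tau\ell}\theta(\ell)g\,dx=0$ for all $\tau$. By (F1),
$$\Box^jg(0)=0\qquad\text{for all }j\ge0. \tag{3}$$

Let $A_1,\dots,A_J$ be a basis of the matrices with $D_Aq=0$. They have trace zero, and each $D_{A_j}$ commutes with $\Box$. Let $\mathcal P_n$ be the space of homogeneous polynomials of degree $n$. We claim that
$$\sum_jD_{A_j}\mathcal P_n=\begin{cases}\mathcal P_n,&n\text{ odd},\\ \{P\in\mathcal P_n:\Box^{n/2}P=0\},&n\text{ even}.\end{cases} \tag{4}$$
The claim can be checked after complexification, where $q$ is equivalent to $|x|^2$. So it suffices to treat $q=|x|^2$. The $D_{A_j}$ are then skew-adjoint in $L^2(S^{m-1})$, and the orthogonal complement of the left side consists of the rotation invariant elements of $\mathcal P_n$. Since $m\ge2$, this space has dimension zero for odd $n$ and one for even $n$. For even $n$, the nonzero functional $\Box^{n/2}$ vanishes on the left side, because $D_{A_j}$ commutes with it and kills constants. This proves (4).

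Fix linear right inverses in (4) and apply them to the homogeneous Taylor terms of $g$, as (3) allows. By (F2), there are smooth functions $h_j$ such that $g-\sum_jD_{A_j}h_j$ is flat at $0$ for every $z$. Multiply this remainder by a compactly supported cutoff equal to one near $0$, and call the result $g^\flat$.

Consider the linear forms $\xi=x_i\pm x_j$, where $x_i$ has a plus sign in $q$ and $x_j$ has a minus sign. With $\mathbf e_i$ the coordinate vectors, define $A_\xi x=\pm(x_j\mathbf e_i+x_i\mathbf e_j)$. Then
$$D_{A_\xi}q=0,\qquad \xi(e^{sA_\xi}x)=e^s\xi(x),\qquad\|e^{sA_\xi}\|\le e^{|s|}.$$
These forms have no common zero on the unit sphere. Choose a partition of unity $(\chi_\xi)$ on the sphere with $\chi_\xi$ supported in $\{\xi\ne0\}$, and extend it homogeneously of degree zero. Let $g_\xi=\chi_\xi g^\flat$.

On the support of $\chi_\xi$ we have $|x|\le C|\xi(x)|$. By flatness, $g_\xi$ is smooth, and each of its derivatives is $O(|\xi(x)|^N)$ for every $N$, uniformly in $x$ and locally uniformly in $z$. Set
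$$h_\xi(x)=\int_{-\infty}^0g_\xi(e^{sA_\xi}x)\,ds .$$
A derivative of order $k$ of the integrand is locally $O(e^{(N-k)s})$. Hence $h_\xi$ is smooth, and $D_{A_\xi}h_\xi=g_\xi$. The tangent field $\sum_jh_jA_jx+\sum_\xi h_\xi A_\xi x$ has divergence $g$ near $0$.

In both cases we multiply the local solution by a cutoff and subtract its divergence from $g$. From now on, $g=0$ on a coordinate ball $B_{4r}$ around $x_*$.

**Step 2: the rest of the level.** Let $N_1,\dots,N_I$ be the components of $\{\ell=0\}\setminus\{x_*\}$, and put
$$U_i=N_i\setminus\bar B_r,\qquad C_i=N_i\setminus B_{3r/2}.$$
If the level has no critical point, the balls are taken to be empty. The level set is a cone inside the chart, so $U_i$ is connected. It has compact closure in $N_i$, and $C_i$ is compact.

For small $\kappa$, the flow of $\nabla\ell/|\nabla\ell|^2$ produces disjoint open tubes $T_i\cong U_i\times(-\kappa,\kappa)$ on which $\ell$ is the second coordinate $t$. By compactness, we can decrease $\kappa$ until the sets $C_i\times(-\kappa,\kappa)$ cover the part of the slab outside $B_{2r}$.

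In $T_i$ write $g\,dx=\omega_{i,t}\wedge dt$, and let $G_i(t)=\int_{U_i}\omega_{i,t}$. Suppose that all $G_i$ vanish. Then (F3), with parameters $(z,t)$, gives primitives $\eta_{i,t}$ of $\omega_{i,t}$. The formula $\iota_wdx=\sum_i\eta_{i,t}\wedge dt$, extended by zero, solves the equation on the slab.

Since $g$ is balanced, $G_i=0$ whenever $N_i$ is compact, and $\sum_iG_i=0$. We are therefore done unless at least two components accumulate at $x_*$.

**Step 3: two components meet at the critical point.** In this case we claim that, after replacing $\ell$ by $-\ell$ on the slab if necessary, the chart has coordinates $(y,u)\in\mathbb R^{m-1}\times\mathbb R$ with
$$q=|y|^2-u^2,\qquad N_1\cap B_{4r}=\{u=|y|>0\},\qquad N_2\cap B_{4r}=\{u=-|y|<0\}.$$
For $m\ge3$, the punctured cone $\{q=0\}\setminus\{0\}$ is disconnected only if one of the two signs occurs exactly once in $q$. It then has these two components. For $m=2$, the punctured cone consists of four rays, which are joined in pairs by two arcs. The arcs cannot join opposite rays, since two closed plane curves cannot meet in a single transversal crossing. So they join adjacent rays, which gives the claim after exchanging the coordinates and the sign if necessary.

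Decrease $\kappa$ so that $\kappa<r^2$, so that $T_1\cap B_{3r}\subset\{u>0\}$ and $T_2\cap B_{3r}\subset\{u<0\}$, and so that the other tubes miss $B_{3r}$.

For $-\kappa<t<0$, the level $\{\ell=t\}$ misses $B_{3r}\cap\{u=0\}$. Its intersection with $T_1\cup(B_{3r}\cap\{u>0\})$ is therefore open and closed in the level, and so is a union of regular contours. Since $g$ is balanced and vanishes on $B_{3r}$, we get
$$G_1(t)=0\qquad\text{for }t\le0 .$$

For $t>0$ we pass the surplus $G_1(t)$ through the neck $\{u=0\}$. Let $\varsigma$ be the area of $S^{m-2}$, with $\varsigma=2$ for $m=2$. On the part of the slab inside the chart, define
$$Y(y,u)=\frac2\varsigma\,G_1(q)\,|y|^{1-m}\,\big(u\,y,\ |y|^2\big).$$
The smooth function $G_1$ vanishes for $t\le0$, and $q\le|y|^2$. Hence every derivative of $G_1(q)$ is locally $O(|y|^N)$ for every $N$, and $Y$ extends smoothly by zero to $y=0$. Direct computation gives $Y\cdot\nabla q=0$. It also gives $\operatorname{div}Y=0$, because $y/|y|^{m-1}$ is divergence free on $\mathbb R^{m-1}\setminus\{0\}$.

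Let $\chi$ be a cutoff supported in $B_{3r}$ and equal to one on $B_{2r}$. Within the slab, $\operatorname{div}(\chi Y)$ is supported in the tubes over $C_1$ and $C_2$, and its part in $T_1$ is its part in $\{u>0\}$. For $\theta\in C_c^\infty(-\kappa,\kappa)$, the divergence theorem gives
$$\int_{u>0}\theta(q)\operatorname{div}(\chi Y)\,dx=-\frac2\varsigma\int_{\mathbb R^{m-1}}\theta(|y|^2)\,G_1(|y|^2)\,|y|^{3-m}\,dy=-\int\theta(t)\,G_1(t)\,dt .$$
Replacing $g$ by $g+\operatorname{div}(\chi Y)$ therefore makes $G_1$ vanish. The identity $\sum_iG_i=0$ is preserved, so $G_2$ vanishes too. Step 2 now completes the proof. ∎

### B.3. Proof of Theorem 3.2

**Under a noise shift.** By (2), $f_z$ maps the contours and bands of $\log(\nu_2/\nu_1)$ to those of $\ell_z$ and preserves their levels. So $R(z,f_z(\varepsilon))$ does not depend on $z$. This gives $R\perp Z$, and hence $L\perp Z$.

**Converse direction.** In both parts we have $L\perp Z$. By Scheffé's lemma and the continuity of $\ell$, the law of $\ell_z$ under $p_1(\cdot\mid z)$ is weakly continuous in $z$. By Assumption 2.4 it is therefore the same for every $z$. Fix $z_0\in\mathcal Z$ and write $\ell_0=\ell_{z_0}$.

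**Step 1: the critical values do not move.** The critical values of each $\ell_z$ form a closed discrete set. Given $z$ and $c$, choose $\theta\in C_c^\infty(\mathbb R)$ with $\theta(c)=1$ whose support contains no critical value of $\ell_z$ or $\ell_0$ other than possibly $c$. The integral
$$\int e^{i\tau\ell_z(x)}\,\theta(\ell_z(x))\,p_1(x\mid z)\,dx$$
is the same for $z$ and $z_0$. By (F1), it decays faster than any power of $\tau$ if $c$ is a regular value. If $c$ is a critical value, it has exact order $\tau^{-m/2}$, because there is only one critical point at that level and $p_1>0$. Thus $\ell_z$ and $\ell_0$ have the same critical values.

**Step 2: aligning the log ratios.** By nondegeneracy, the set $\mathcal C=\{(z,x):\nabla\ell=0\}$ is locally a smooth graph $x=x(z)$. The continuous function $\ell(z,x(z))$ takes values in a fixed discrete set, so it is locally constant. Hence $\partial_{z_j}\ell=0$ on $\mathcal C$. We claim that there are smooth fields $v_j$ with
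$$\partial_{z_j}\ell+v_j\cdot\nabla\ell=0 . \tag{5}$$
Away from $\mathcal C$, take $v_j=-\partial_{z_j}\ell\,\nabla\ell/|\nabla\ell|^2$. Near a point of $\mathcal C$, the functions $(z,\nabla\ell)$ are coordinates. Taylor's formula then writes $\partial_{z_j}\ell$ as a smooth combination of the components of $\nabla\ell$. Equation (5) is affine in $v_j$, so a partition of unity joins these local solutions.

Let $z_s=z_0+s(z-z_0)$, and solve $\dot x_s=\sum_j(z-z_0)_j\,v_j(z_s,x_s)$ for $0\le s\le1$. By (5), $\ell(z_s,x_s)$ is constant. By Assumption 2.5(b), solutions remain in compact sets in both time directions. The time-one maps thus form a smooth family of diffeomorphisms $\Phi_z$, with $\Phi_{z_0}=\mathrm{id}$ and $\ell_z\circ\Phi_z=\ell_0$. Put
$$r_z(x)=p_1(\Phi_z(x)\mid z)\,\det D\Phi_z(x).$$
Then $\Phi_z$ pushes $r_z$ to $p_1(\cdot\mid z)$, and it pushes $e^{\ell_0}r_z$ to $p_2(\cdot\mid z)$.

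**Step 3: the function $r_z-r_{z_0}$ is balanced.** For a band $e$ of $\ell_0$ and $t\in(a_e,b_e)$, let
$$\rho_e(t;z)=\int_{e\cap\{\ell_0=t\}}\frac{r_z}{|\nabla\ell_0|}\,dS,\qquad\Delta_e(t)=\rho_e(t;z)-\rho_e(t;z_0).$$
By the coarea formula, $\rho_e(\cdot;z)$ is the continuous density of $\ell_0$ under $r_z\mathbf 1_e$. We must show that every $\Delta_e$ vanishes.

*Part (i).* Suppose that $R\perp Z$. Since $R(z,\Phi_z(x))=R(z_0,x)$, the law of $R(z_0,\cdot)$ under $r_z$ is the same for almost all $z$. The map $z\mapsto r_z$ is continuous in $L^1$ by Scheffé's lemma, so this law is the same for all $z$. The pair $(a_e,b_e)$ determines $e$, and hence $\Delta_e=0$.

*Part (ii).* Suppose that the densities are analytic in $x$, and fix $z$. The equality of the laws of $\ell_z$ and $\ell_0$ gives
$$\sum_{e:\ a_e<t<b_e}\Delta_e(t)=0\qquad\text{at every regular value }t . \tag{6}$$

Each $\Delta_e$ is analytic on $(a_e,b_e)$. To see this, note that $\rho_e(\cdot;z)$ is also the density of $\ell_z$ under $p_1(\cdot\mid z)\mathbf 1_{\Phi_z(e)}$. The flow of the analytic field $\nabla\ell_z/|\nabla\ell_z|^2$ parametrizes nearby contours analytically by one compact contour. The density is thus locally the integral over a fixed compact manifold of a jointly analytic function, and so it is analytic. The same holds at $z_0$.

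Call an edge *active* if $\Delta_e\not\equiv0$. We claim that no vertex has exactly one active edge. Suppose that the vertex at level $c$ has a single active edge $e^*$. The finite sum
$$S(t)=\sum_{e:\ a_e<c<b_e}\Delta_e(t)$$
is analytic near $c$. There is only one vertex at level $c$, so all edges with endpoint value $c$ are incident to it. On the side of $c$ opposite to $e^*$, equation (6) gives $S=0$. By analyticity, $S=0$ on both sides. On the side of $e^*$, equation (6) now shows that $\Delta_{e^*}$ vanishes on an interval. It then vanishes identically, which is a contradiction.

Suppose that some edge is active. Choose a contour in it, and let $D$ be the bounded component of the complement of that contour. Follow the edge into $D$. By the claim, at each vertex we can continue along a different active edge. Since the graph has no cycles, this walk never repeats a vertex and never leaves $D$. Every edge inside $D$ is bounded, so it ends at another vertex. But $D$ contains only finitely many vertices. Hence no edge is active.

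**Step 4: constructing the mechanism.** Lemma B.1 gives a smooth field $w_z$ with $w_z\cdot\nabla\ell_0=0$ and $\operatorname{div}w_z=r_z-r_{z_0}$. Following Moser (1965), put
$$r_{z,s}=(1-s)r_{z_0}+s\,r_z>0,\qquad v_{z,s}=-w_z/r_{z,s},\qquad0\le s\le1 .$$
Then $\partial_sr_{z,s}+\operatorname{div}(r_{z,s}v_{z,s})=0$. The flow of $v_{z,s}$ preserves the compact level sets of $\ell_0$, so it exists on all of $[0,1]$. Its time-one maps $\Psi_z$ form a smooth family of diffeomorphisms with
$$(\Psi_z)_\#r_{z_0}=r_z,\qquad\ell_0\circ\Psi_z=\ell_0 .$$
Consequently $\Psi_z$ also pushes $e^{\ell_0}r_{z_0}$ to $e^{\ell_0}r_z$. The mechanism $f_z=\Phi_z\circ\Psi_z$ and the noise densities $\nu_k=p_k(\cdot\mid z_0)$ satisfy (1). ∎

### B.4. Proof of Theorem 3.3 and Corollary 3.4

**Lemma B.2.** *For all $p$ and $p'$, we have $|\mathcal W(p)-\mathcal W(p')|\le6\,\mathsf d(p,p')$.*

*Proof.* Fix $z$. Write $a=p/K=\bar p\,\pi$ and $a'=p'/K$, and let $\epsilon_z=\frac12\int|a-a'|_1\,dx$. Then $\mathsf d(p,p')=\int\epsilon_z\,d\lambda$. Pointwise,
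$$\min(\bar p,\bar p')\,|\pi-\pi'|_1\le|a-a'|_1+|\bar p-\bar p'|\le2|a-a'|_1 .$$
Couple $X\sim\bar p(\cdot\mid z)$ and $X'\sim\bar p'(\cdot\mid z)$ maximally. The event $X=X'$ contributes at most $2\epsilon_z$ to the transport cost between $\pi(z,X)$ and $\pi'(z,X')$. Its complement has probability at most $\epsilon_z$, and the cost is at most one. Thus $W(\mu_z,\mu'_z)\le3\epsilon_z$. By convexity, $W(\bar\mu,\bar\mu')\le3\,\mathsf d(p,p')$. The triangle inequality gives the lemma. ∎

**Lower bound.** If $p'$ is a noise shift, then $\pi'(z,f_z(\varepsilon))=\nu(\varepsilon)/\sum_k\nu_k(\varepsilon)$ almost surely. Hence $\mathcal W(p')=0$, and Lemma B.2 gives $\mathcal W(p)\le6\,\Gamma(p)$.

**Upper bound.** We rearrange boxes, in the spirit of Brenier & Gangbo (2003). Both $\Gamma$ and $\mathcal W$ are Lipschitz for $\mathsf d$, so it suffices to treat a dense class of $p$. By the separability of $L^1$, the following class is dense. There is a finite Borel partition $E_1,\dots,E_I$ of $\mathcal Z$ with $p(\cdot\mid z)=p^i$ on $E_i$. Each $p^i$ is a tuple of step densities on a common finite grid of cubes $Q_j$.

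Write $\pi^i(j)$ for the value of the ratio vector of $p^i$ on $Q_j$, and $\mu^i$ for its law. By gluing optimal couplings along their common marginal $\bar\mu$, we obtain variables $U,J_1,\dots,J_I$ on a finite probability space with
$$U\sim\bar\mu,\qquad\Pr(J_i=j)=\int_{Q_j}\bar p^{\,i},\qquad\tfrac12\,\mathbb E|U-\pi^i(J_i)|_1=W(\mu^i,\bar\mu).$$
Let $\gamma_\omega>0$ be the probability of the outcome $\omega$. For each $i$, cut every cube $Q_j$ of positive mass into boxes $Q_{i,\omega}$, one for each $\omega$ with $J_i(\omega)=j$, with volumes proportional to $\gamma_\omega$. Then
$$p^i=K\sum_\omega\gamma_\omega\,\pi^i(J_i(\omega))\,\mathrm{Unif}(Q_{i,\omega}).$$
Fix $\eta\in(0,1)$. Shrink these boxes about their centers by the volume factor $1-\eta$. For each $i$ this gives disjoint closed boxes $Q'_{i,\omega}$.

Choose any disjoint closed boxes $B_\omega$, and define the noise tuple
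$$\nu=K\sum_\omega\gamma_\omega\,U(\omega)\,\mathrm{Unif}(B_\omega).$$
Its components are probability densities, because $\mathbb EU=(1/K,\dots,1/K)$.

For each $i$ there is a smooth isotopy $(\Theta_i^s)_{0\le s\le1}$ of $\mathbb R^m$ that starts at the identity and ends by mapping every $B_\omega$ affinely onto $Q'_{i,\omega}$. To construct it, join the old centers to the new ones by smooth paths that never collide. This is possible because the collision set in configuration space is a finite union of subspaces of codimension $m\ge2$. Contract the boxes until they are very small, carry them along the paths while adjusting their proportions, and then expand them. The boxes remain disjoint throughout. Their affine velocity fields therefore extend by cutoffs to one smooth, compactly supported, time-dependent field, whose flow is $\Theta_i^s$.

Comparing the formulas for $p^i$ and $\nu$ gives
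$$\frac1K\sum_k\mathrm{TV}\big((\Theta^1_i)_\#\nu_k,\;p^i_k\big)\le W(\mu^i,\bar\mu)+\eta .$$
Choose compact sets $E_i'\subset E_i$ of total $\lambda$-mass at least $1-\eta$. Choose smooth functions $\chi_i:\mathcal Z\to[0,1]$ with disjoint supports and with $\chi_i=1$ on $E_i'$. Then
$$f_z=\Theta_1^{\chi_1(z)}\circ\dots\circ\Theta_I^{\chi_I(z)}$$
is a mechanism, and the noise shift generated by $(f,\nu)$ is within $\mathcal W(p)+2\eta$ of $p$. Letting $\eta\to0$ gives $\Gamma(p)\le\mathcal W(p)$.

Smooth positive densities are dense in total variation, and pushforwards do not increase that distance. This proves the last assertion of the theorem. ∎

*Proof of Corollary 3.4.* Since $\lambda_k\le K\lambda$, the total variation distance between the laws of the samples under $p$ and $p'$ is at most
$$n\sum_k\int\mathrm{TV}\big(p_k(\cdot\mid z),p'_k(\cdot\mid z)\big)\,d\lambda_k(z)\le nK^2\,\mathsf d(p,p').$$
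Take the infimum over noise shifts $p'$ and use $\Gamma\le\mathcal W$. ∎

### B.5. Proof of Proposition 3.5

Both feature maps have norm one, and $\|\varphi(a)-\varphi(b)\|^2=2-2e^{-|a-b|^2/2}\le|a-b|^2$. Replacing $\ell$ by $\hat\ell$ therefore changes each of the two terms in $H$ by at most $\delta$ in norm.

The remaining error is at most the sum of the deviations of three empirical means of unit vectors in Hilbert spaces. Each deviation has expectation at most $n^{-1/2}$, and it changes by at most $2/n$ when one observation changes. By McDiarmid's inequality, it exceeds $(1+\sqrt{2\log(3/\alpha)})/\sqrt n$ with probability at most $\alpha/3$. A union bound completes the proof. ∎
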